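# Rewiring Random Graphs: Sharp Thresholds and the Exact Price of Node Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-differentially private algorithm cannot reliably distinguish graphs that differ at only a few vertices. We ask how many vertices must be rewired to turn a random graph into a random graph of another density. We find the answer, including its leading constant, in two classical models.

For $G(n,m)$ at density $p$, rewiring $s\le n^{1/2-\Omega(1)}$ vertices can change $m$ by $(1+o(1))\,s\sqrt{8p(1-p)\,n\log(n/s^2)}$, and by no more. From this we derive the exact asymptotic cost of $\varepsilon$-node privacy for Erdős–Rényi graphs. For $n^{-1/2+\Omega(1)}\le\varepsilon=o(1)$, privacy adds $(16+o(1))\log(n\varepsilon^2)/(\varepsilon^2n^3)$ to the minimax mean squared error.

Random regular graphs are far more rigid. Raising the degree from $n/2$ to $n/2+1$ takes $(1+o(1))(3n^2/(4\log n))^{1/3}$ vertices, and the private minimax rate is $\log n/(\varepsilon^3n^4)$ until exact recovery becomes possible.

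## 1 Introduction

The edge density is the most basic summary of a network, and most network models have it as a parameter. It is also sensitive to individuals, since one vertex can account for $n-1$ edges. How accurately can it be published when all the relationships of each individual must be protected?

Borgs, Chayes, Smith and Zadik [4] discovered that for Erdős–Rényi graphs the answer is much better than worst-case sensitivity suggests. Their lower bound rests on a fact about random graphs: near density $1/2$, the models $G(n,m)$ and $G(n,m+k)$ can be coupled to differ at a single vertex whenever $k=o(\sqrt n)$. We study the general question behind this fact. *How many vertices does it take to change the density of a random graph?*

**Models of Homogeneous Networks.** We consider three models. In $G(n,p)$, edges appear independently with probability $p$. The graph $G(n,m)$ is uniform among graphs with $m$ edges. The graph $\mathrm{Reg}(n,d)$ is uniform among $d$-regular graphs; for this model $n$ is always even. At a given constant density, all three converge to the same constant graphon.

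**Node Privacy and the Rewiring Metric.** For graphs $G,G'$ on $[n]$, the *node distance* $d_v(G,G')$ is the least size of a vertex set $S$ with $G-S=G'-S$.

**Definition 1.1.** An algorithm $\mathcal A$ is *$\varepsilon$-node-DP* if $\mathbb P(\mathcal A(G)\in B)\le e^{\varepsilon d_v(G,G')}\,\mathbb P(\mathcal A(G')\in B)$ for all $G,G'$ and all events $B$.

This is differential privacy [10] in the form studied in [3, 16]. For dense $G(n,m)$, the algorithm of [4] has mean squared error $O(\log n/(\varepsilon^2n^3))$, and the coupling above shows that this is optimal up to logarithmic factors when $\varepsilon$ is constant.

Sealfon and Ullman [20] and Chen, Ding, Hua and Steurer [7] gave polynomial-time algorithms for $G(n,p)$. The latter paper also proves a lower bound, again tight up to logarithmic factors. For worst-case graphs whose degrees are within $1$ of their average, the optimal error is $\Theta(1/(\varepsilon^4n^4))$ [20].

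Random regular graphs of different degrees have been coupled under edge inclusion; see [14] and its references. We know of no earlier study of their couplings in node distance.

### 1.1 Contributions

**A Sharp Threshold for $G(n,m)$.**

**Theorem 1 (Informal).** *At density $p$, and for $s\le n^{1/2-\Omega(1)}$, the models $G(n,m)$ and $G(n,m+k)$ can be coupled within node distance $s$ up to the threshold*
$$k\sim s\sqrt{8p(1-p)\,n\log(n/s^2)}.$$

For one vertex at density $1/2$ the threshold is $\sqrt{2n\log n}$. Exchanging the $s$ smallest degrees for the $s$ largest would suggest $\log(n/s)$ under the root. That exchange is detectable, however. The rewired vertices must come from a range of degrees containing about $s^2$ vertices, so that the change is lost in the natural fluctuation of their number.

**The Exact Price of Node Privacy.**

**Theorem 2 (Informal).** *For $n^{-1/2+\Omega(1)}\le\varepsilon=o(1)$, the $\varepsilon$-node-DP minimax risk for the density of $G(n,m)$ is*
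$$(16+o(1))\,\frac{\log(n\varepsilon^2)}{\varepsilon^2n^3}.$$
*The same quantity is the difference between the private and nonprivate minimax risks for $G(n,p)$.*

We also obtain the exact constant for each fixed $\varepsilon$. Thus the logarithm in the upper bound of [4] is necessary for $G(n,m)$. For $G(n,p)$ it appears in the second-order term of the risk, which bounds up to constant factors cannot detect.

**The Case of Regular Graphs.** A regular graph has no unusual degrees to exchange. The only remaining way to change its density is to rewire a set that induces an unusually dense or sparse subgraph.

**Theorem 3 (Informal).** *For degrees within $n^{1/2-\Omega(1)}$ of $n/2$, the number of vertices needed to couple $\mathrm{Reg}(n,d)$ with $\mathrm{Reg}(n,d+k)$ is*
$$(1+o(1))\left(\frac{3k^2n^2}{4\log(n/k^2)}\right)^{1/3}.$$

**Theorem 4 (Informal).** *The degree of a random regular graph can be recovered exactly under $\varepsilon$-node privacy if and only if $\varepsilon\gg n^{-2/3}\log^{1/3}n$. Below this threshold, and for $\varepsilon\ge n^{-1+\Omega(1)}$, the minimax risk for the density is $\Theta(\log n/(\varepsilon^3n^4))$.*

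By comparison, the guarantee of [20] gives exact recovery for $\varepsilon\gg n^{-1/2}$.

**Techniques and Scope.** Our upper bounds follow the strategy of [4]: control the sensitivity on a set of homogeneous graphs, then extend. The statistic for $G(n,m)$ clips degrees in the manner of Huber [15].

Our couplings plant an undetectable set of vertices in each of the two graphs. For regular graphs we adapt the truncated second moment method of [1, 5]. We also need two local limit lemmata, proved by the Fourier method of McKay and Wormald [17]; related enumerations appear in [2, 6]. The idea of reshuffling two neighborhoods is used in [8].

As in [4], running time is not addressed. We do not determine the constants for $G(n,m)$ when $s\ge n^{1/2-o(1)}$, or for regular graphs of density other than $1/2$.

## 2 Notation and Preliminaries

Parameters may depend on $n$. Asymptotic statements hold along every admissible sequence of parameters, and hence uniformly. The numbers $\eta\in(0,1/2)$ and $\delta\in(0,1)$ are fixed, and implied constants may depend on fixed quantities.

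**Excess of a Vertex Set.** Put $N=\binom n2$. For a graph $G$ with adjacency matrix $A$, let $m(G)$ be its number of edges and $p_G=m(G)/N$. With $J$ the all-ones matrix, set
$$\bar A=A-p_G(J-I),\qquad y=\bar A\mathbf 1,\qquad \operatorname{exc}_G(S)=m(G[S])-p_G\tbinom{|S|}2=\tfrac12\mathbf 1_S^{\mathsf T}\bar A\mathbf 1_S .$$
Thus $y$ is the vector of centered degrees. Since $\mathbf 1^{\mathsf T}\bar A\mathbf 1=0$,
$$\operatorname{exc}_G(S^c)=\operatorname{exc}_G(S)-\sum_{a\in S}y_a. \tag{2.1}$$

**Close and Separated Models.** Two laws $P,P'$ on graphs are *$s$-close* if some coupling has $d_v\le s$ with probability $1-o(1)$. They are *$s$-separated* if there are two sets of graphs, of probability $1-o(1)$ under $P$ and $P'$ respectively, at distance greater than $s$ from each other.

If $P,P'$ are $s$-close, $\mathcal A$ is $\varepsilon$-node-DP and $0\le\varphi\le1$, then
$$\mathbb E_P\,\varphi(\mathcal A(G))\le e^{\varepsilon s}\,\mathbb E_{P'}\,\varphi(\mathcal A(G))+o(1). \tag{2.2}$$

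Composing optimal total variation couplings gives the following criterion.

**Lemma 2.1.** *Let $S$ be a uniform $s$-subset of $[n]$. Suppose that $P$ and $P'$ are within $o(1)$ in total variation of mixtures $\mathbb E_SP_S$ and $\mathbb E_SP'_S$. Suppose also that the laws of $G-S$ under $P_S$ and $P'_S$ are within $o(1)$ of each other. Then $P$ and $P'$ are $s$-close.*

**Optimal Additive Noise.** Let $V(\varepsilon)$ be the least second moment of a law $\nu$ on $\mathbb R$ satisfying $\nu(B)\le e^\varepsilon\nu(B+x)$ for all Borel $B$ and all $|x|\le1$. Geng and Viswanath [11] showed that a symmetric *staircase* law attains the minimum, and that
$$V(\varepsilon)=\frac{2^{-2/3}b^{2/3}(1+b)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\varepsilon}.$$
In particular, $V(\varepsilon)\sim2/\varepsilon^2$ as $\varepsilon\to0$.

We use the Hoeffding and Bernstein inequalities for sampling without replacement as well as for independent variables [13].

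## 3 Private Estimation of Erdős–Rényi Graphs

**Model.** With infima taken over $\varepsilon$-node-DP algorithms, define
$$R_{\rm unif}(\rho,\varepsilon,n)=\inf_{\mathcal A}\max_{m\le\rho N}\mathbb E_{G(n,m)}\Big(\mathcal A(G)-\frac mN\Big)^2,\qquad R_{\rm ER}(\varepsilon,n)=\inf_{\mathcal A}\max_{p\in[0,1]}\mathbb E_{G(n,p)}(\mathcal A(G)-p)^2 .$$

### 3.1 Main Algorithm

**Notation for Algorithm 1.** Let $\sigma\le1/2$ be bounded away from zero, and let $\eta\log n\le L\le2\log n$. Let $\mathcal M$ be an interval of integers in $[0,N]$ on which $\frac mN(1-\frac mN)\le\sigma^2$. Put $\tau=\sigma\sqrt{2nL}$, and let $\chi$ be the odd function with
$$\chi'(t)=\min\{1,(|t|-\tau)_+/\sqrt n\}.$$
Then $\chi$ vanishes on $[-\tau,\tau]$, its derivative is $n^{-1/2}$-Lipschitz, and $|t-\chi(t)|\le\tau+\sqrt n$. Define
$$X(G)=\sum_a\chi(y_a),\qquad \bar X(m)=\mathbb E_{G(n,m)}X,\qquad f(G)=m(G)-X(G)+\bar X(m(G)).$$

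Write $w=(\chi'(y_a))_a$. For a large constant $C$, let $\mathcal H$ be the set of graphs with $m(G)\in\mathcal M$ and
$$\|\bar A\|_{\rm op}\le C\sqrt n,\qquad \|y\|_\infty\le C\sqrt{n\log n},\qquad \|\bar Aw\|_\infty\le C\sqrt n. \tag{3.1}$$

> **Algorithm 1.** *Input:* $G$, $\varepsilon$, $\rho$.
>
> 1. Set $\sigma^2=\max_{p\le\rho}p(1-p)$, $L=\log(n\varepsilon^2)$ and $\mathcal M=[0,\rho N]\cap\mathbb Z$. Set $\Delta=2\tau+\sqrt n\log^{1/4}n$ and $\varepsilon_1=\varepsilon/\log n$.
> 2. Compute $\tilde m=m(G)+\mathrm{Lap}(n/\varepsilon_1)$. Let $\mathcal H_{\tilde m}=\{H\in\mathcal H:|m(H)-\tilde m|\le n\log^3n/\varepsilon\}$.
> 3. Let $\tilde f(G)=\min_{H\in\mathcal H_{\tilde m}}\{f(H)+\Delta\,d_v(G,H)\}$, or $0$ if this set is empty.
> 4. Return $\hat m=\tilde f(G)+\Delta Z$, where $Z$ is staircase noise with parameter $\varepsilon-\varepsilon_1$.

Step 3 is McShane's extension [18]. It is $\Delta$-Lipschitz for every $\tilde m$, so the algorithm is $\varepsilon$-node-DP by composition.

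**Main Results.** In both theorems, assume $n^{-1/2+\eta}\le\varepsilon\le1/\eta$.

**Theorem 3.1 (The $G(n,m)$ case).** *Fix $\rho\in(0,1]$ and let $\sigma^2=\max_{p\le\rho}p(1-p)$. Then*
$$R_{\rm unif}(\rho,\varepsilon,n)=(32+o(1))\,\sigma^2\,V(\varepsilon)\,\frac{\log(n\varepsilon^2)}{n^3}.$$

**Theorem 3.2 (The $G(n,p)$ case).**
$$R_{\rm ER}(\varepsilon,n)=\frac1{4(1+\sqrt N)^2}+(8+o(1))\,V(\varepsilon)\,\frac{\log(n\varepsilon^2)}{n^3}.$$

The first term is the exact nonprivate minimax risk, due to Hodges and Lehmann [12].

### 3.2 Lower Bounds via Couplings

Both lower bounds follow from the next theorem, which sharpens and extends [4, Proposition 4.4].

**Theorem 3.3.** *Suppose that $m/N$ and $m'/N$ tend to $p\in(0,1)$, and let $s$ be an integer with $1\le s\le n^{1/2-\eta}$. Put*
$$k_s=s\sqrt{8p(1-p)\,n\log(n/s^2)}.$$
*Then $G(n,m)$ and $G(n,m')$ are $s$-close if $|m-m'|\le(1-\delta)k_s$, and $s$-separated if $|m-m'|\ge(1+\delta)k_s$.*

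## 4 Private Estimation of Random Regular Graphs

**Model.** Put $\varepsilon_*=n^{-2/3}\log^{1/3}n$ and
$$R_{\rm reg}(\varepsilon,n)=\inf_{\mathcal A}\max_{0\le d<n}\mathbb E_{\mathrm{Reg}(n,d)}\Big(\mathcal A(G)-\frac d{n-1}\Big)^2 .$$

**Theorem 4.1.** *If $n^{-1+\eta}\le\varepsilon\le\varepsilon_*$, then*
$$R_{\rm reg}(\varepsilon,n)=\Theta\Big(\frac{\log n}{\varepsilon^3n^4}\Big).$$
*Moreover, some $\varepsilon$-node-DP algorithm returns $d$ with probability $1-o(1)$, uniformly in $d$, if and only if $\varepsilon/\varepsilon_*\to\infty$.*

The lower bounds again come from a sharp coupling theorem.

**Theorem 4.2.** *Suppose that $d$ and $d+k$, with $k\ge1$, are within $n^{1/2-\eta}$ of $n/2$. Put*
$$s_k=\left(\frac{3k^2n^2}{4\log(n/k^2)}\right)^{1/3}.$$
*Then $\mathrm{Reg}(n,d)$ and $\mathrm{Reg}(n,d+k)$ are $(1+\delta)s_k$-close and $(1-\delta)s_k$-separated.*

**Corollary 4.3.** *In the setting of Theorem 4.2, suppose $\varepsilon s_k\to a\in(0,\infty)$. The least average error probability of an $\varepsilon$-node-DP test between the two models tends to $\frac12e^{-a/2}$.*

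## 5 Proofs of the Upper Bounds of Section 3

**Key Lemmata.** We use the notation of Section 3.1. The first condition in (3.1) gives $\|y\|_2=O(n)$. Since $\tau\asymp\sqrt{n\log n}$, it follows that
$$\#\{a:|y_a|\ge\tau-1\}=O(n/\log n),\qquad |X(G)|\le\|y\|_2^2/\tau=o(n^{3/2}). \tag{5.1}$$

**Lemma 5.1.** *Let $m\in\mathcal M$ and $G\sim G(n,m)$. Then:*

*(a) $\operatorname{Var}X(G)=O(n^2e^{-L})$;*

*(b) $|\bar X(m+1)-\bar X(m)|=O(e^{-L})$ if $m<N$;*

*(c) $\mathbb P(G\notin\mathcal H)=O(n^{-10})$ if $C$ is large enough.*

*Proof.* Degrees are hypergeometric, so Bernstein's inequality gives
$$\mathbb P(|y_a|\ge\tau-3)=O(e^{-L}). \tag{5.2}$$

(a) Let $G^{ee'}$ be $G$ with the states of the pairs $e$ and $e'$ exchanged. The Poincaré inequality for the Bernoulli–Laplace model [9] states that
$$\operatorname{Var}X\le\frac1{2N}\sum_{\{e,e'\}}\mathbb E\big(X(G)-X(G^{ee'})\big)^2 .$$
Each difference is at most $4$ in absolute value. It vanishes unless an endpoint $a$ of $e$ or $e'$ has $|y_a|\ge\tau-1$. Now apply (5.2).

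(b) Adding a uniform non-edge to $G$ produces $G(n,m+1)$. This moves $y_a$ by $2/n$ at every vertex other than the two endpoints. By (5.2), these vertices contribute $O(e^{-L})$ in total to the expected change in $X$.

At an endpoint, $y_a$ moves by at most $1$. Given the added pair, the degree in $G$ of an endpoint is hypergeometric with mean within $1$ of $p_G(n-1)$. It therefore obeys the same tail bound.

(c) Work in $G(n,p)$ with $p=m/N$, and center by $p$. Conditioning on having $m$ edges, which is the most likely value, multiplies probabilities by at most $N+1$.

The first condition in (3.1) fails with probability $e^{-\Omega(n)}$, by Hoeffding's inequality on a net of the sphere. The second fails with probability $O(n^{-12})$, also by Hoeffding's inequality.

For the third, fix $a$ and put $w^a_b=\chi'(y_b-\bar A_{ab})$ for $b\ne a$. This vector is independent of row $a$, and $|w^a_b-w_b|\le n^{-1/2}$. Under the first condition, (5.1) gives $\|w^a\|_2^2=O(n/\log n)$. Conditionally on any $w^a$ satisfying this bound, Hoeffding's inequality gives $|\sum_b\bar A_{ab}w^a_b|=O(\sqrt n)$ except with probability $n^{-13}$. A union bound over $a$ completes the proof. ∎

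**Lemma 5.2.** *If $G,G'\in\mathcal H$ and $r=d_v(G,G')\le n/\sqrt{\log n}$, then*
$$|f(G)-f(G')|\le r\,(2\tau+O(\sqrt n)).$$

*Proof.* Let $H=G-S=G'-S$ with $|S|=r$. Let $p_H$ and $y^H$ be the density and centered degrees of $H$, as a graph on $n-r$ vertices. We compare both graphs with the number
$$F_H=Np_H-\sum_{a\notin S}\chi(y^H_a).$$

By (2.1),
$$(p_G-p_H)\tbinom{n-r}2=\sum_{a\in S}y_a-\operatorname{exc}_G(S).$$
By (3.1), $\operatorname{exc}_G(S)=O(r\sqrt n)$ and $\sum_{a\in S}y_a=O(\min\{r\sqrt{n\log n},\,n\sqrt r\})$. Since $N/\binom{n-r}2=1+O(r/n)$, we get
$$m(G)-Np_H=\sum_{a\in S}y_a+O(r\sqrt n). \tag{5.3}$$

For $a\notin S$ we have $y_a-y^H_a=\zeta_a+\gamma$, where
$$\zeta=\bar A\mathbf 1_S,\qquad \gamma=(p_H-p_G)(n-r-1)=O\big(\min\{r\sqrt{(\log n)/n},\,\sqrt r\}\big).$$
Taylor's theorem gives
$$\sum_{a\notin S}\big(\chi(y_a)-\chi(y_a^H)\big)=\sum_{a\notin S}w_a\zeta_a+O(|\gamma|\,\|w\|_1)+O\Big(\frac{\|\zeta\|_2^2+n\gamma^2}{\sqrt n}\Big).$$
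Each term on the right is $O(r\sqrt n)$:

- The first equals $\mathbf 1_S^{\mathsf T}\bar Aw-\mathbf 1_S^{\mathsf T}\bar Aw_S$, where $w_S$ is $w$ restricted to $S$, so (3.1) applies.
- For the second, $\|w\|_1=O(n/\log n)$ by (5.1).
- For the third, $\|\zeta\|_2^2+n\gamma^2=O(nr)$.

Together with (5.3), this yields
$$|m(G)-X(G)-F_H|\le\sum_{a\in S}|y_a-\chi(y_a)|+O(r\sqrt n)\le r(\tau+O(\sqrt n)).$$
The same bound holds for $G'$. Finally, (5.3) gives $|m(G)-m(G')|=O(r\sqrt{n\log n})$. By Lemma 5.1(b), the two values of $\bar X$ differ by $o(r\sqrt n)$. ∎

*Proof of the upper bounds in Theorems 3.1 and 3.2.* We first check that $f$ is $\Delta$-Lipschitz on $\mathcal H_{\tilde m}$. Lemma 5.2 covers distances $r\le n/\sqrt{\log n}$. At larger distances $\Delta r=\Omega(n^{3/2})$. On the other hand, $f$ varies by only $o(n^{3/2})$ on $\mathcal H_{\tilde m}$, by (5.1), Lemma 5.1(b) and the lower bound on $\varepsilon$. Hence $\tilde f=f$ on $\mathcal H_{\tilde m}$.

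Let $G\sim G(n,m)$ with $m\in\mathcal M$. Then $G\in\mathcal H_{\tilde m}$ with probability $1-O(n^{-10})$, and both $f$ and $\tilde f$ are always $O(n^2)$. Also $\mathbb Ef=m$ and $\operatorname{Var}f=O(n/\varepsilon^2)=o(\Delta^2V(\varepsilon))$. Therefore
$$\mathbb E(\hat m-m)=O(n^{-8}),\qquad \mathbb E(\hat m-m)^2=(8+o(1))\,\sigma^2nL\,V(\varepsilon). \tag{5.4}$$
The estimator $\hat m/N$ gives the upper bound in Theorem 3.1.

For Theorem 3.2, take $\rho=1$ and output $T(\hat m)$, where
$$T(x)=\frac{x+\sqrt N/2}{N+\sqrt N}.$$
Direct calculation gives $\mathbb E_{G(n,p)}(T(m(G))-p)^2=1/(4(1+\sqrt N)^2)$ for every $p$. Expand the square in $\mathbb E(T(\hat m)-p)^2$ around $T(m(G))$ and condition on $m(G)$. By (5.4), the cross term is $O(n^{-10})$ and the remaining term is $(8+o(1))V(\varepsilon)L/n^3$. ∎

## 6 Proofs of Theorem 3.3 and the Lower Bounds of Section 3

**Auxiliary Lemma.**

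**Lemma 6.1.** *Choose uniformly a vector in $\{0,1\}^M$ with $qM$ ones, where $q$ is bounded away from $0$ and $1$. For $D\le M/2$, the law of any $D$ coordinates has density at most $1+O(D/M)$ with respect to independent $\mathrm{Bernoulli}(q)$ variables. If $D=o(M)$, the density is $1+o(1)$ at outcomes with $qD+o(\sqrt M)$ ones.*

*Proof.* At an outcome with $x$ ones, the density is
$$\frac{\mathbb P(\mathrm{Bin}(M-D,q)=qM-x)}{\mathbb P(\mathrm{Bin}(M,q)=qM)}.$$
Both claims follow from Stirling's formula. ∎

*Proof of Theorem 3.3.* Let $k=m'-m\ge0$ and $L=\log(n/s^2)$.

*Separation.* Apply Section 5 with $\mathcal M=[m,m']\cap\mathbb Z$ and $\sigma^2=p(1-p)+o(1)$. By Lemma 5.1, $\operatorname{Var}f=O(s^2n)$. So in both models, with probability $1-o(1)$, the graph lies in $\mathcal H$ and has $|f(G)-m(G)|\le s\sqrt n\log^{1/4}n$. If two such graphs are within distance $s$, Lemma 5.2 forces $k\le(2+o(1))s\tau=(1+o(1))k_s$.

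*The planted laws.* Now assume $k\le(1-\delta)k_s$. Put $q=m/N$ and $n'=n-s$. Let $W$ consist of $\lfloor\sqrt n\rfloor$ consecutive integers starting at $\lfloor qn'-k/(2s)\rfloor$. For an $s$-set $S$, define $P_S$ as follows.

- Each vertex of $S$ independently draws $j$ uniformly from $W$ and chooses $j$ uniform neighbors outside $S$.
- Pairs inside $S$ are edges independently with probability $q$.
- The graph on $S^c$ is uniform subject to the total number of edges being $m$.

Define $P'_S$ in the same way, using $m'$, $q'=m'/N$ and the window $W+\lfloor k/s\rfloor$.

Under both laws, $G-S$ is uniform given its number of edges. The two graphs on $S$ can be coupled to agree except with probability $s^2k/N=o(1)$. The laws of the two edge counts on $S^c$ then differ by a shift of less than $s$. Each count has an independent summand that is uniform on $\lfloor\sqrt n\rfloor$ consecutive integers. Hence the two laws of $G-S$ are within $o(1)$ of each other.

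By Lemma 2.1, it remains to show that $\mathbb E_SP_S$ is within $o(1)$ of $G(n,m)$. The argument for $P'_S$ is the same, since $(q'-q)n=o(1)$.

*The second moment.* Let $\ell$ be the density of the uniform law on $W$ with respect to $\mathrm{Bin}(n',q)$. Every $j\in W$ satisfies
$$|j-qn'|\le(1-\delta)\sqrt{2p(1-p)nL}+O(\sqrt n).$$
Stirling's formula therefore gives $\ell\le K:=e^{(1-\delta)L}$ for large $n$.

Put $\mathcal L_S=\prod_{a\in S}\ell(\deg_{S^c}a)$. Where $\mathcal L_S>0$, the number of edges meeting $S$ is within $o(n)$ of its mean in $G(n,m)$. By Lemma 6.1, $P_S$ has density $(1+o(1))\mathcal L_S$ with respect to $G(n,m)$, and
$$\mathbb E_{G(n,m)}\mathcal L_S\mathcal L_{S'}\le(1+o(1))\,\mathbb E_{G(n,q)}\mathcal L_S\mathcal L_{S'}.$$

Let $i=|S\cap S'|$ and $u=s-i$. Bound by $K$ each factor of $\mathcal L_{S'}$ indexed by $S\cap S'$. The remaining factors share only the $u\times u$ array of pairs between $S\setminus S'$ and $S'\setminus S$, so in $G(n,q)$ they are independent given that array.

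Their conditional means are $1$ for vertices of $S\cap S'$, and $g(\text{row})$ or $g(\text{column})$ for the other vertices. Here $g$ is the density, with respect to $\mathrm{Bernoulli}(q)^{\otimes u}$, of $u$ coordinates of a planted neighborhood. By convexity and Lemma 6.1,
$$\mathbb Eg^2\le\big(1+O(s/n)\big)\max_{j\in W}\Big(1+\frac{(j/n'-q)^2}{q(1-q)}\Big)^u=1+O\Big(\frac{s\log n}n\Big).$$

Apply Cauchy–Schwarz to the product over rows and the product over columns. This gives
$$\mathbb E_{G(n,q)}\mathcal L_S\mathcal L_{S'}\le K^i(\mathbb Eg^2)^u\le(1+o(1))K^i .$$
For independent uniform $S$ and $S'$,
$$\mathbb EK^{|S\cap S'|}\le\sum_i\binom si\Big(\frac{sK}n\Big)^i\le\exp(e^{-\delta L})=1+o(1).$$
The density of the mixture thus has second moment $1+o(1)$, so it tends to $1$ in $L^1$. ∎

**From Couplings to Risk.**

**Lemma 6.2.** *Let $n^{-1/2+\eta}\le\varepsilon\le1/\eta$. Let $m$ be random, with $m/N\to p\in(0,1)$ in probability and $\mathrm{TV}(m,m+j)\to0$ whenever $j=o(n)$. Given $m$, draw $G\sim G(n,m)$. Then every $\varepsilon$-node-DP estimator $\hat m$ satisfies*
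$$\mathbb E(\hat m-m)^2\ge(8-o(1))\,p(1-p)\,n\,V(\varepsilon)\log(n\varepsilon^2).$$

*Proof.* It suffices to treat subsequences along which $\varepsilon$ converges. Take $s=1$ if the limit is positive, and $s=\lceil\delta/\varepsilon\rceil$ otherwise. Then $\varepsilon s$ has a positive limit $a$, and $\log(n/s^2)\sim\log(n\varepsilon^2)$.

Put $K=(1-\delta)k_s$ and $Y=(\hat m-m)/K$. We claim that $\liminf\mathbb EY^2\ge V(a)$. Passing to a further subsequence, we may assume that $\mathbb EY^2$ is bounded and that $Y$ converges weakly to a law $\nu$.

Fix $|x|\le1$ and choose integers $j$ with $|j|\le K$ and $j/K\to x$. Let $\varphi$ be continuous and compactly supported, with values in $[0,1]$. By Theorem 3.3, we may apply (2.2) to $G(n,m)$ and $G(n,m+j)$. Averaging over $m$ and using $K=o(n)$ gives
$$\mathbb E\varphi(Y)\le e^{\varepsilon s}\,\mathbb E\varphi(Y+j/K)+o(1).$$
In the limit, $\nu$ satisfies the constraints defining $V(a)$. The claim follows from Fatou's lemma.

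Finally, $s^2V(a)/V(\varepsilon)$ tends to $1$ in the first case and to $\delta^2V(\delta)/2$ in the second. Let $\delta\to0$. ∎

*Proof of the lower bounds in Theorems 3.1 and 3.2.* For Theorem 3.1, apply Lemma 6.2 with $m$ uniform on the $\lfloor n^{3/2}\rfloor$ integers just below $\min\{\rho,1/2\}N$.

For Theorem 3.2, draw $p\sim\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$. The posterior mean of $p$ is $T(m(G))$, so
$$\mathbb E(\mathcal A(G)-p)^2=\frac1{4(1+\sqrt N)^2}+\mathbb E\big(\mathcal A(G)-T(m(G))\big)^2 .$$
The prior concentrates at $1/2$. Given $p$ near $1/2$, the count $m(G)$ is binomial with standard deviation $\Theta(n)$. Hence Lemma 6.2 applies to $T^{-1}(\mathcal A(G))$ and gives the claimed second term. ∎

## 7 Two Local Limit Lemmata

**Definitions and Notation.** Encode a graph by signs, with $x_e=1$ on edges and $x_e=-1$ on non-edges. Let $R_a=\sum_{b\ne a}x_{ab}$. The graph is $d$-regular exactly when $R=h\mathbf 1$, where $h=2d-n+1$.

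A vector $r$ is *admissible* if the numbers $(r_a+n-1)/2$ are integers with even sum. Let $\mathbb Q_\mu$ be the law of independent signs with means $\mu_e$. We call $\mu$ *small* if $\max_e|\mu_e|=o(1)$ and $\sum_e\mu_e^2=o(n)$. Put
$$\Sigma_0=(n-2)I+J,\qquad \|r\|_*^2=r^{\mathsf T}\Sigma_0^{-1}r=\frac1{n-2}\Big(\|r\|_2^2-\frac{(\sum_ar_a)^2}{2n-2}\Big),\qquad\Lambda=\log n .$$

**Lemma 7.1.** *There is a sequence $c_n=e^{-O(n\log n)}$ such that the following hold for small $\mu$ and admissible $r$.*

*(a) $\mathbb Q_\mu(R=r)=c_n\big(e^{-\|r-\mathbb E_\mu R\|_*^2/2}+o(1)\big)$.*

*(b) If $\|r\|_\infty=o(\sqrt n)$, then $\mathbb Q_0(R=r)=(1+o(1))\,c_ne^{-\|r\|_*^2/2}$.*

*(c) If $E$ is a set of pairs, $0<\lambda=o(1)$ and $\lambda^2|E|=o(n)$, then*
$$\mathbb Q_\mu\Big(R=r,\ \Big|\sum_{e\in E}(x_e-\mu_e)\Big|\ge\lambda|E|\Big)\le3c_ne^{-\lambda^2|E|/2}.$$

Part (b) is a case of the McKay–Wormald formula [17]. We include its short derivation from (a).

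*Proof.* (a) By Fourier inversion,
$$\mathbb Q_\mu(R=r)=\pi^{-n}\int_{[-\pi/2,\pi/2]^n}\mathbb E_\mu e^{i\langle u,R-r\rangle}\,du .$$
Let $U=\sum_a\sin^2u_a$. By admissibility, the integrand is $\pi$-periodic in each coordinate and invariant under adding $\frac\pi2\mathbf 1$. This shift sends $U$ to $n-U$. So we may integrate over $U\le n/2$ and double the result.

A sign with mean $\mu_e$ has $|\mathbb Ee^{itx_e}|^2=1-(1-\mu_e^2)\sin^2t$. Moreover,
$$\sum_{a<b}\sin^2(u_a+u_b)=U(n-U)+\Big(\sum_a\sin u_a\cos u_a\Big)^2-\frac12\sum_a\sin^22u_a\ \ge\ U(n-U-2).$$
The integrand therefore has modulus at most $\exp(-(\frac12-o(1))U(n-U-2))$.

Let $I_0=\int_{\mathbb R^n}e^{-u^{\mathsf T}\Sigma_0u/2}du=\Theta((2\pi/n)^{n/2})$. The region $\sqrt n\le U\le n/2$ contributes $e^{-\Omega(n^{3/2})}=o(I_0)$.

For $U\le\sqrt n$, the modulus is at most a product of one-variable factors, each with integral $(1+o(1))\sqrt{2\pi/n}$. Thus, for any fixed $u_0>0$, the part with $\|u\|_\infty>u_0$ contributes $e^{-\Omega(n)}I_0$.

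It remains to treat the cube $\|u\|_\infty\le u_0$. Put $t_{ab}=u_a+u_b$ and let $\Sigma$ be the covariance matrix of $R$. On this cube the integrand is
$$\exp\big(i\langle u,\mathbb E_\mu R-r\rangle-\tfrac12u^{\mathsf T}\Sigma u+\Xi(u)\big),$$
where
$$\Xi(u)=\sum_e\Big(\frac{i\mu_e(1-\mu_e^2)}3t_e^3-\frac{(1-\mu_e^2)(1-3\mu_e^2)}{12}t_e^4+O(|t_e|^5)\Big).$$
For small $u_0$ we have $\operatorname{Re}\Xi\le0$.

The matrix $\Sigma_0-\Sigma$ is positive semidefinite with trace $o(n)$, so $\det\Sigma\sim\det\Sigma_0$. Replacing $\Sigma$ by $\Sigma_0$ therefore changes the integral by $o(I_0)$.

Now let $u\sim\mathcal N(0,\Sigma_0^{-1})$. Each $t_e$ has variance $(2+o(1))/n$, and disjoint pairs have correlation $O(1/n)$. Hence $\sum_{e,e'}|\operatorname{corr}(t_e,t_{e'})|=O(n^3)$. It follows that:

- the cubic sum has mean zero and variance $O(\max_e\mu_e^2)=o(1)$;
- $\sum_et_e^4$ has mean $6+o(1)$ and variance $O(1/n)$;
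- the remainder has mean modulus $O(n^{-1/2})$.

Thus $\Xi\to-1/2$ in probability. Bounded convergence proves (a), with $c_n=2\pi^{-n}e^{-1/2}I_0$.

(b) Let $\beta=\Sigma_0^{-1}r$, so that $\|\beta\|_\infty=o(n^{-1/2})$. The means $\mu_{ab}=\tanh(\beta_a+\beta_b)$ are small, and $\|r-\mathbb E_\mu R\|_*=o(1)$. Also
$$\mathbb Q_0(R=r)=e^{-\langle\beta,r\rangle}\,\mathbb Q_\mu(R=r)\prod_{a<b}\cosh(\beta_a+\beta_b).$$
The product equals $\exp(\frac12\beta^{\mathsf T}\Sigma_0\beta+o(1))$. Now apply (a).

(c) Tilt $\mathbb Q_\mu$ by $\exp(\pm\lambda\sum_{e\in E}(x_e-\mu_e))$. The normalizing constant is at most $e^{\lambda^2|E|/2}$. Each mean in $E$ moves by at most $\lambda$, so the tilted means are small. By (a), the tilted probability of $R=r$ is at most $(1+o(1))c_n$. Markov's inequality then bounds each of the two tails by $(1+o(1))c_ne^{-\lambda^2|E|/2}$. ∎

The second lemma counts the ways to join a small vertex set to the rest of the graph.

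**Lemma 7.2.** *Let $\sqrt n\le s\le n^{1-\Omega(1)}$ and $n'=n-s$. Let $r\in(n'+2\mathbb Z)^s$ and $z\in(s+2\mathbb Z)^{n'}$ have equal sums, with $\|r\|_\infty\le\sqrt n$ and $\|z\|_\infty\le2\Lambda\sqrt s$. Let $\bar r$ be the average entry of $r$, and put*
$$v=n'-\sum_b\frac{z_b^2-s}{s(s-1)},\qquad \omega(t)=\binom s{(s+t)/2}.$$
*Then the number of $s\times n'$ sign matrices with row sums $r$ and column sums $z$ is*
$$(1+o(1))\,\sqrt s\,\Big(\frac2{\pi v}\Big)^{(s-1)/2}\exp\Big(-\frac{\|r-\bar r\mathbf 1\|_2^2}{2v}\Big)\prod_b\omega(z_b).$$

*Proof.* Let the columns $\xi_b$ be independent, with $\xi_b$ uniform among sign vectors of sum $z_b$. We must estimate $\mathbb P(\sum_b\xi_b=r)$.

Note that $v\sim n$. Put $\beta=(r-\bar r\mathbf 1)/v$, $\phi_b(\zeta)=\mathbb Ee^{\langle\zeta,\xi_b\rangle}$ and $F(\zeta)=e^{-\langle\zeta,r\rangle}\prod_b\phi_b(\zeta)$. Then
$$\mathbb P\Big(\sum_b\xi_b=r\Big)=\pi^{-s}\int_{(\mathbb R/\pi\mathbb Z)^s}F(\beta+iu)\,du .$$
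The integrand is invariant under translation along the diagonal. Let $D(u)$ be the distance on the torus from $u$ to the diagonal, and put $D_0^2=s\Lambda^2/n=n^{-\Omega(1)}$. We have $\|\beta\|_\infty=O(n^{-1/2})$ and $\|\beta\|_2=o(D_0)$.

*An expansion of $\phi_b$.* Let $e_j$ denote the elementary symmetric polynomials. If $t\in\mathbb C^s$ has $|\sum_at_a|\le M$ and $\|t\|_2\le M$, then
$$|e_j(t)|\le(e^{3/2}M/\sqrt j)^j. \tag{7.1}$$
Indeed, $|\prod_a(1+\lambda t_a)|\le\exp(|\lambda|M+|\lambda|^2M^2/2)$, and we apply Cauchy's estimate at $|\lambda|=\sqrt j/M$.

Suppose $\sum_a\zeta_a=0$ and $\|\zeta\|_2\le2D_0$, and let $t_a=\tanh\zeta_a$. Then
$$\phi_b(\zeta)=\prod_a\cosh\zeta_a\cdot\sum_jK_je_j(t),\qquad K_j=e_j(\xi_b)\Big/\binom sj .$$
In particular, $K_1=z_b/s$ and $K_2=(z_b^2-s)/(s(s-1))$. Applying (7.1) to both $\xi_b$ and $t$ gives $|K_je_j(t)|\le(O(\Lambda^2/\sqrt n))^j$. Also
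$$e_1(t)=O(\|\zeta\|_3^3),\qquad e_2(t)=-\tfrac12\sum_a\zeta_a^2+O(D_0^4).$$
Hence
$$\log\sum_jK_je_j(t)=K_1e_1(t)-\frac{K_2}2\sum_a\zeta_a^2+O\Big(\frac{\Lambda^6}{n^{3/2}}+\frac{\Lambda^2D_0^4}s\Big).$$
The error is $o(1/n)$, and the values of $K_1$ sum over $b$ to $\bar r$. Therefore
$$\log\prod_b\phi_b(\zeta)=\frac v2\sum_a\zeta_a^2+O\big(n\|\zeta\|_4^4+\sqrt n\,\|\zeta\|_3^3\big)+o(1). \tag{7.2}$$

*The region $D\le D_0$.* This region is the product of the diagonal circle, of length $\pi\sqrt s$, with a ball of radius $D_0$ in $\mathbf 1^\perp$. For $u$ in the ball, (7.2) gives
$$F(\beta+iu)=\exp\Big(-\frac v2\|\beta\|_2^2-\frac v2\|u\|_2^2+O(D_0^2\,v\|u\|_\infty^2)+o(1)\Big).$$
Under the Gaussian law on $\mathbf 1^\perp$ with covariance $I/v$, the ball has probability $1-o(1)$. For any constant $C_1$, Jensen's inequality gives
$$\mathbb Ee^{C_1D_0^2v\|u\|_\infty^2}\le\Big(\sum_a\mathbb Ee^{vu_a^2/4}\Big)^{4C_1D_0^2}\le(2s)^{4C_1D_0^2}=1+o(1).$$
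So this region contributes the claimed main term, which as a probability is at least $e^{-O(s\Lambda)}$.

*The region $D>D_0$.* Generate $\xi_b$ as follows. Give the sign of $z_b$ to $|z_b|$ random coordinates, match the other coordinates at random, and give each matched pair opposite signs in random order. Let
$$Y=\sum_{aa'\text{ matched}}\sin^2(u_a-u_{a'}).$$
Condition on the matching and use $|\cosh(x+ix')|^2=\cosh^2x-\sin^2x'$. Cauchy–Schwarz then gives
$$|\phi_b(\beta+iu)|^2\le\phi_b(2\beta)\,\mathbb Ee^{-Y/2}.$$

Always $Y\le2D^2$. For each $a'$ we have $\sum_a\sin^2(u_a-u_{a'})\ge4D^2/\pi^2$, and there are at least $s/4$ matched pairs. Hence $\mathbb EY\ge D^2/\pi^2$. By convexity,
$$\mathbb Ee^{-Y/2}\le1-\frac{1-e^{-D^2}}{2\pi^2}\le1-\Omega(D_0^2).$$
By (7.2), $\prod_b\phi_b(2\beta)=e^{O(s)}$. Since $\langle\beta,r\rangle\ge0$, we conclude that $|F|\le e^{-\Omega(s\Lambda^2)}$ on this region, which is negligible. ∎

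## 8 Proof of Theorem 4.2

**Definitions and Notation.** Put $h=2d-n+1$, $h'=h+2k$, $\mu_0=h/(n-1)$ and $\mu_0'=h'/(n-1)$. Let $s=\lfloor(1+\delta)s_k\rfloor$ and $L=\log(n/s)$. For large $n$,
$$L\sim\tfrac13\log(n/k^2)\asymp\Lambda,\qquad k\sqrt n\,\Lambda^5\le s\le n^{1-\eta/2},\qquad k\le\sqrt s. \tag{8.1}$$

For an $s$-set $S$, let $B^S_e$ equal $1$ for pairs inside $S$, $-\alpha_1$ for pairs between $S$ and $S^c$, and $\alpha_2$ for pairs inside $S^c$. Here
$$\alpha_1=\frac{s-1}{n-s},\qquad \alpha_2=\frac{\alpha_1s}{n-s-1},$$
so that $B^S$ has zero row sums. Define $\theta$ by
$$\tbinom s2\big((\mu_0+\theta)-(\mu_0'-\theta)\big)=k(n-2s). \tag{8.2}$$
Then $\theta\sim kn/s^2$, and
$$\theta^2s\sim4L/(1+\delta)^3. \tag{8.3}$$

Let $P_S$ be $\mathbb Q_{\mu_0+\theta B^S}$ conditioned on $R=h\mathbf 1$. Let $P'_S$ be $\mathbb Q_{\mu'_0-\theta B^S}$ conditioned on $R=h'\mathbf 1$. Setting $\theta=0$ in these definitions gives the two uniform regular models.

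All four mean vectors are small, and their row sums equal the values being conditioned on. By Lemma 7.1(a), each conditioning event has probability $(1+o(1))c_n$.

**Main Lemmata.**

**Lemma 8.1.** *The mixtures $\mathbb E_SP_S$ and $\mathbb E_SP'_S$ are within $o(1)$ in total variation of $\mathrm{Reg}(n,d)$ and $\mathrm{Reg}(n,d+k)$, respectively.*

*Proof.* We treat $P_S$; the sign of the perturbation plays no role. Its density with respect to $\mathrm{Reg}(n,d)$ is $(1+o(1))\mathcal L_S$, where
$$\mathcal L_S=\prod_e\Big(1+\theta B^S_e\,\frac{x_e-\mu_0}{1-\mu_0^2}\Big).$$
Let $\mathcal E_S$ be the event that every $T\subseteq S$ with $|T|>s/4$ satisfies
$$\Big|\sum_{e\subset T}(x_e-\mu_0-\theta)\Big|\le\Lambda^{-1/4}\,\theta\tbinom{|T|}2 .$$
By Lemma 7.1(c) and (8.3), $P_S(\mathcal E_S^c)\le2^se^{-\Omega(s\sqrt\Lambda)}=o(1)$. Thus $\mathbb E_S[\mathcal L_S1_{\mathcal E_S}]$ has mean $1+o(1)$ under $\mathrm{Reg}(n,d)$. It suffices to bound its second moment by $1+o(1)$.

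Fix $S,S'$ with $|S\cap S'|=j$. We can write $B^S_{ab}=(1+2\alpha_1+\alpha_2)1_{\{a,b\in S\}}+g_a+g_b$ for some vector $g$. Since $B^{S'}$ has zero row sums,
$$\sum_eB^S_eB^{S'}_e=(1+2\alpha_1+\alpha_2)\Big[\tbinom j2-\alpha_1j(s-j)+\alpha_2\tbinom{s-j}2\Big].$$
Put $j_0=s(s-1)/(n-1)$. As $\alpha_2-\alpha_1^2=O(s/n^2)$, the sum is at most $(\frac12+o(1))(j-j_0)^2+O(s^3/n^2)$. Therefore
$$\mathbb E_{\mathbb Q_{\mu_0}}\mathcal L_S\mathcal L_{S'}=\prod_e\Big(1+\frac{\theta^2B^S_eB^{S'}_e}{1-\mu_0^2}\Big)\le\exp\Big(\big(\tfrac12+o(1)\big)\theta^2(j-j_0)^2+o(1)\Big).$$

Reweighting $\mathbb Q_{\mu_0}$ by $\mathcal L_S\mathcal L_{S'}$ gives a product law with small means
$$\mu''_e=\mu_0+\theta B^S_e+\theta B^{S'}_e+O(\theta^2|B^S_eB^{S'}_e|).$$
Moreover,
$$\mathbb E_{\mathrm{Reg}(n,d)}\big[\mathcal L_S\mathcal L_{S'}1_{\mathcal E_S}\big]=\mathbb E_{\mathbb Q_{\mu_0}}[\mathcal L_S\mathcal L_{S'}]\cdot\frac{\mathbb Q_{\mu''}(R=h\mathbf 1,\ \mathcal E_S)}{(1+o(1))c_n}. \tag{8.4}$$
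By Lemma 7.1(a), the last ratio is at most $1+o(1)$.

Put $\lambda=2L/s$ and $\bar j=s^2/n$. By (8.3), the quantity (8.4) is at most $e^{\lambda(j-j_0)^2+o(1)}$. Note that $\bar j\to\infty$, $\lambda\bar j\to0$ and $|j_0-\bar j|\le1$. For independent uniform sets, overlap $j$ has probability at most $\binom sj(s/n)^j$. We split the overlaps into three ranges.

*Overlaps $j\le8\bar j$.* For $x\le7\bar j$, Bernstein's inequality gives $\mathbb P(|j-\bar j|\ge x)\le2e^{-x^2/(9\bar j)}$. Since $\lambda\bar j\to0$, these overlaps contribute at most $1+o(1)$.

*Overlaps $8\bar j<j\le s/4$.* Each contributes at most
$$(1+o(1))\exp\Big(j\Big[\lambda j-\log\frac j{e\bar j}\Big]\Big).$$
The bracket is convex in $j$ and is less than $-1$ at both endpoints. The total is at most $2\sum_{j>8\bar j}e^{-j}=o(1)$.

*Overlaps $j>s/4$.* On pairs inside $S\cap S'$ we have $\mu''_e=\mu_0+(2+o(1))\theta$. On $\mathcal E_S$, the sum of the signs over these pairs deviates from its $\mu''$-mean by at least $(1-o(1))\theta\binom j2$.

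By Lemma 7.1(c), the ratio in (8.4) is at most $e^{-(1-o(1))\theta^2j^2/4}$. So (8.4) is at most $e^{(1+o(1))\theta^2j^2/4}$, which is at most $e^{jL/(1+\delta)}$ by (8.3). Overlap $j$ has probability at most $2^se^{-jL}$, so the total is $o(1)$. ∎

Write $t(G)=\sum_{e\subset S}x_e$. If $R=h\mathbf 1$, then
$$\sum_{e\subset S^c}x_e=t(G)+\tfrac12h(n-2s).$$
Hence $G\sim P_S$ and $G'\sim P'_S$ have equally many edges inside $S^c$ exactly when $t(G)=t(G')+k(n-2s)$.

**Lemma 8.2.** *The laws of $t_1=t(G)$ and $t_2=t(G')+k(n-2s)$ are within $o(1)$ in total variation.*

*Proof.* Let $\bar t=\binom s2(\mu_0+\theta)$ and fix $\lambda\in\mathbb R$. Tilt the product law underlying $P_S$ by $\exp\big(\lambda(t-\bar t)/\binom s2^{1/2}\big)$. The normalizing constant tends to $e^{\lambda^2/2}$.

The tilt changes $s$ of the expected row sums, each by $O(1)$. By Lemma 7.1(a), it changes the probability of $R=h\mathbf 1$ by a factor $1+o(1)$. Thus the moment generating function of $(t_1-\bar t)/\binom s2^{1/2}$ converges to that of $\mathcal N(0,1)$. By (8.2), the same holds for $t_2$ with the same centering.

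We next show that both laws are smooth. Give the vertices $a\in S$ distinct partners $a^*\notin S$. The cycles $a\,b\,a^*b^*$, for $\{a,b\}\subset S$, are edge-disjoint.

Under the product law, their signs alternate independently, each with probability $1/8+o(1)$. So at least $s^2/20$ cycles alternate, except with probability $e^{-\Omega(s^2)}=o(c_n)$.

Reversing an alternating cycle preserves $R$. Condition on the set of alternating cycles and on all signs outside them. Under $P_S$ or $P'_S$, their orientations are then independent, each with probability $1/2+o(1)$. Each cycle contributes one sign to $t$. Therefore
$$\mathrm{TV}(t_i,t_i+2j)=O(|j|/s)+o(1).$$

Fix $\gamma>0$ and let $U$ be independent and uniform on $\{0,2,\dots,2\lfloor\gamma s\rfloor\}$. Since $n$ is even, $t_1$ and $t_2$ lie in the same parity class. By their common Gaussian limit, the mass functions of $t_1+U$ and $t_2+U$ differ uniformly by $o(1/s)$. Tightness then gives $\mathrm{TV}(t_1+U,t_2+U)=o(1)$.

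Hence $\mathrm{TV}(t_1,t_2)=O(\gamma)+o(1)$, and we let $\gamma\to0$. ∎

**Lemma 8.3.** *The laws of $G-S$ under $P_S$ and $P'_S$ are within $o(1)$ in total variation.*

*Proof.* Under either law, consider the sign matrix between $S$ and $S^c$. Lemma 7.1(c), applied to the pairs joining one vertex to $S$, shows that with probability $1-o(1)$:

- all row sums are at most $\sqrt n$ in absolute value;
- all column sums are at most $\Lambda\sqrt s$ in absolute value.

Here we use $|h|,|h'|=o(\sqrt n)$, $\theta s=O(\sqrt{s\Lambda})$ and $\theta\alpha_1s=O(k)=O(\sqrt s)$.

The row sums are determined by the graph on $S$. Call that graph *good* if the row bound holds and the column bound has conditional probability $1-o(1)$. By Markov's inequality and Lemma 8.2, we can couple $G[S]$ and $G'[S]$ so that, with probability $1-o(1)$, both are good and $t_1=t_2$. Condition on such a pair.

The weight of a regular graph under either law is determined by its number of edges inside $S$. So both conditional laws are uniform over the regular completions. In particular, the graph on $S^c$ is uniform given its row-sum vector, and it suffices to compare the two laws of this vector.

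In both models, write this vector as $h\mathbf 1-z$. The column sums of the matrix between $S$ and $S^c$ are then $z$ for $G$ and $z+2k\mathbf 1$ for $G'$. The sum of the entries of $z$ is the same fixed number in both models.

Let $n'=n-s$. Let $\mathcal B$ be the set of $z\in(s+2\mathbb Z)^{n'}$ with this sum and with $\|z\|_\infty\le\frac32\Lambda\sqrt s$. Both laws give $\mathcal B$ probability $1-o(1)$. We show that both are close to the law
$$\nu(z)\propto\prod_b\omega(z_b)\,e^{-z_b^2/(2(n'-2))},\qquad z\in\mathcal B .$$

Count the completions using Lemma 7.2 between $S$ and $S^c$, and Lemma 7.1(b) inside $S^c$. On $\mathcal B$, each of the two laws has density with respect to $\nu$ proportional to $(1+o(1))e^{\Psi(z)}$, where
$$\Psi(z)=\psi(\|z\|_2^2)+\sum_b\ell(z_b).$$
The function $\psi$ collects the terms involving $v$ in Lemma 7.2. Their derivative in $v$ is $O(s/n)$, so $\psi$ is $O(1/(sn))$-Lipschitz.

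For $G$, we have $\ell=0$. For $G'$, the function $\ell(x)$ is $\log(\omega(x+2k)/\omega(x))$ minus an affine function, whose sum is constant on $\mathcal B$. Now
$$\log\frac{\omega(x+2)}{\omega(x)}=\log\frac{s-x}{s+x+2}$$
has second derivative $O(s^{-2})$ in the relevant range. So we may take $|\ell|=O(k\Lambda^2/s)$.

The law $\nu$ is that of i.i.d. log-concave lattice variables conditioned on their sum. An exponential tilt of these variables does not change $\nu$. Their sum is log-concave, so some tilt makes the prescribed value a mode. That value then has probability at least $n^{-2}$.

Under this tilted product law, apply Hoeffding's inequality to $\sum_bz_b^2$ and to $\sum_b\ell(z_b)$. For some number $\Psi_0$ and all $x>0$, we obtain
$$\nu(|\Psi-\Psi_0|\ge x)\le2n^2\Big(e^{-\Omega(x^2n/\Lambda^4)}+e^{-\Omega(x^2s^2/(nk^2\Lambda^4))}\Big)\le4n^2e^{-\Omega(x^2\Lambda^6)},$$
where the last step uses (8.1). Hence $\mathbb E_\nu e^{|\Psi-\Psi_0|}\to1$, and both laws are within $o(1)$ of $\nu$. ∎

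*Proof of Theorem 4.2.* Closeness follows from Lemmas 2.1, 8.1 and 8.3.

For separation, suppose that a $d$-regular graph $G$ and a $(d+k)$-regular graph $G'$ agree outside a set $S$. Since $y=0$ in both graphs, (2.1) gives
$$\operatorname{exc}_G(S)-\operatorname{exc}_{G'}(S)=\frac k{n-1}\binom{n-|S|}2. \tag{8.5}$$

Now take $s=\lfloor(1-\delta)s_k\rfloor$ and $L=\log(n/s)$. Note that $\sum_{e\subset S}(x_e-\mu_0)=2\operatorname{exc}_G(S)$. By Lemma 7.1(c), in either uniform model a given $s$-set has
$$|\operatorname{exc}(S)|\le\tfrac{1+\delta}2\,s^{3/2}\sqrt L$$
except with probability $4e^{-(1+\delta)^2sL}$. There are at most $e^{s(L+1)}$ such sets, so the bound holds for all of them with probability $1-o(1)$.

Suppose two graphs with this property were within distance $s$. Enlarge $S$ to have exactly $s$ vertices. The left side of (8.5) is then at most $(1+o(1))(1+\delta)(1-\delta)^{3/2}kn/2$, while the right side is $(1-o(1))kn/2$. This is impossible, since $(1+\delta)(1-\delta)^{3/2}<1$. ∎

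## 9 Proofs of Theorem 4.1 and Corollary 4.3

**Auxiliary Lemma.** The upper bound needs a homogeneity estimate that is valid at every degree.

**Lemma 9.1.** *For every $d$, with probability $1-O(n^{-8})$, the graph $G\sim\mathrm{Reg}(n,d)$ satisfies $|\operatorname{exc}_G(S)|\le3|S|^{3/2}\sqrt{\log n}$ for all $S$.*

*Proof.* Let $X_i=\operatorname{exc}_G([i])$. For $b>i$, let $Y_b$ count the neighbors of $b$ in $[i]$, and let $\bar Y$ be the average of these counts. Regularity gives $\bar Y=p_Gi-2X_i/(n-i)$. Therefore
$$X_{i+1}=\Big(1-\frac2{n-i}\Big)X_i+(Y_{i+1}-\bar Y).$$

Fix $b>i+1$. Condition on the pairs avoiding $\{i+1,b\}$, on the pair $\{i+1,b\}$ itself, and on the number of neighbors that each other vertex has in $\{i+1,b\}$. The vertices with exactly one such neighbor are then split uniformly into two equal halves.

Thus $Y_{i+1}-Y_b$ is a sum of at most $i$ signs drawn without replacement from a balanced population. By Hoeffding's bound and Jensen's inequality over $b$,
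$$\mathbb E\big[e^{\lambda(Y_{i+1}-\bar Y)}\,\big|\,G[[i]]\big]\le e^{\lambda^2i/2}.$$
Since $|1-2/(n-i)|\le1$, induction gives $\mathbb Ee^{\lambda X_s}\le e^{\lambda^2s^2/4}$ for all real $\lambda$. Hence $\mathbb P(|X_s|>3s^{3/2}\sqrt{\log n})\le2n^{-9s}$. Take a union bound over all sets. ∎

*Proof of Theorem 4.1.* *Upper bounds.* Let $\mathcal H_d$ be the set of $d$-regular graphs satisfying Lemma 9.1. Suppose $G\in\mathcal H_d$ and $G'\in\mathcal H_{d+k}$ are at distance $s\le n/2$. Then (8.5) gives $kn/10\le6s^{3/2}\sqrt{\log n}$ for large $n$. Consequently, in all cases,
$$d_v(G,G')\ge\psi(k):=\min\Big\{\frac{k^{2/3}}{16\varepsilon_*},\ \frac n2\Big\}.$$

On input $G\in\mathcal H_d$, output $j\in\{0,\dots,n-1\}$ with probability proportional to $e^{-\varepsilon\psi(|j-d|)/4}$. Since $\psi$ is nondecreasing and subadditive, this algorithm is $\varepsilon/2$-node-DP on $\bigcup_d\mathcal H_d$.

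The extension lemma [4, Proposition 5.1] states that an $\varepsilon/2$-DP algorithm on a subset of a metric space extends to an $\varepsilon$-DP algorithm on the whole space, with the same output laws on the subset. We use this extension.

Let $\varepsilon\ge n^{-1+\eta}$, and put $\ell=(64\varepsilon_*/\varepsilon)^{3/2}$, which is at most $\sqrt n$ for large $n$. The weight of $j$ is at most $e^{-(|j-d|/\ell)^{2/3}}+e^{-\varepsilon n/8}$, and the total weight is at least $\max\{1,\ell\}/e$. Including the event $G\notin\mathcal H_d$, we obtain
$$\mathbb E(j-d)^2=O(\ell^2)+o(1).$$
For $\varepsilon\le\varepsilon_*$, dividing by $(n-1)^2$ gives the claimed rate. If $\varepsilon/\varepsilon_*\to\infty$, then $\ell\to0$, so $j=d$ with probability $1-o(1)$.

*Lower bounds.* Suppose $n^{-1+\eta}\le\varepsilon\le\varepsilon_*$. Take $d=n/2$ and $k=\lceil(\varepsilon_*/\varepsilon)^{3/2}\rceil$, so that $k\le n^{1/2-\eta}$ for large $n$. By Theorem 4.2, the two models are $O(1/\varepsilon)$-close.

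Apply (2.2) to the event that the output is nearer to $d/(n-1)$ than to $(d+k)/(n-1)$. Under one of the two models, the error is at least $k/(2n)$ with probability $\Omega(1)$. Thus the risk is $\Omega(k^2/n^2)=\Omega(\log n/(\varepsilon^3n^4))$.

If $\varepsilon=O(\varepsilon_*)$ along a subsequence, the same argument with $k=1$ rules out exact recovery. ∎

*Proof of Corollary 4.3.* Let $\mathcal H$ and $\mathcal H'$ witness $(1-\delta)s_k$-separation. Compare $d_v(G,\mathcal H)+\mathrm{Lap}(1/\varepsilon)$ with $(1-\delta)s_k/2$. This test is $\varepsilon$-node-DP, and each of its error probabilities is at most $\frac12e^{-(1-\delta)a/2}+o(1)$.

Conversely, couple the models within distance $(1+\delta)s_k$. Rewiring half of the differing vertices gives a graph $G''$ within distance $(1+\delta)s_k/2+1$ of both $G$ and $G'$. The two answers of any test have total probability $1$ on $G''$. By privacy, its error probabilities on $G$ and $G'$ sum to at least $e^{-(1+\delta)a/2}-o(1)$. Average over the coupling and let $\delta\to0$. ∎
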